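# Active Learning at Membership-Query Rates via Node Feature Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

FeatProp chooses the nodes of a graph to label by clustering their propagated features. Its authors asked how to combine it with queries that are guided by labels. We give such a combination for independent Gaussian node features and noiseless labels, and prove that it achieves what neither ingredient can achieve alone. On dense geometric graphs of dimension at least two and polynomial size, it learns a linear class of prevalence $p$ in $d$ features to error $\varepsilon p$ with $O(1/p+d\log(d/\varepsilon))$ labels, which is essentially optimal. One-shot selection needs $\Omega(d/(p\log(1/p)))$ labels on every graph, and adaptive selection needs nearly as many when receptive fields are small. The same algorithm learns arbitrary intersections of halfspaces in polynomial time. It also learns parities of separated halfspaces, a task that is as hard as worst-case lattice problems when the graph has no edges.

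## 1 Introduction

Labels are the expensive part of node classification, so a graph neural network (GNN) is often trained on a few nodes chosen by an active learner. Y. Wu et al. (2019) proposed FeatProp, which propagates the features over the graph and labels the centers of a K-Medoids clustering. FeatProp makes all its choices before seeing a label. Its authors left open how to combine it in a principled way with label-guided methods.

The question is sharpest for rare classes, which count as much as common ones in their Macro-F1 metric. Suppose a class is a halfspace in $d$ features and contains a fraction $p$ of the nodes. About $1/p$ labels are needed to meet one member, and about $d$ to specify the halfspace. On a polynomial-size pool of independent Gaussian examples these costs multiply, even for adaptive learners (Diakonikolas, Kane and Ma, 2024). The product disappears with *membership queries*, which return the label of any vector the learner constructs. A learner on a graph, however, can only ask about existing nodes.

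We show that propagation makes the two costs add. Propagated features change slowly along a path, so bisection finds a node almost exactly on the decision boundary. Yet nearby nodes remain linearly independent by a polynomial margin. In a two-dimensional graph the boundary is a curve, and one short piece of it supplies all $d$ equations for the hyperplane.

- We learn a rare linear class with an essentially optimal number of labels (Theorem 1).
- We learn intersections of $h$ halfspaces, and parities of separated ones, in time polynomial in both $d$ and $h$ (Theorem 2).
- We prove lower bounds, on arbitrary graphs, showing that adaptivity and large receptive fields are both necessary (Theorem 3).

| Labels for a class of prevalence $p$ | One-shot | Adaptive |
|---|---|---|
| Graph with no edges | $\tilde\Omega(d/p)$ | $\tilde\Omega(d/p)$ |
| Dense geometric graph, dimension $\ge2$ | $\tilde\Omega(d/p)$ | $\tilde\Theta(d+1/p)$ |

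## 2 Related Works

**Pools and membership queries.** Pools suffice for actively learning homogeneous halfspaces under log-concave distributions (Balcan and Long, 2013). For Gaussian halfspaces of mass $p$, Diakonikolas, Kane and Ma (2024) prove a lower bound of $\tilde\Omega(d/(p\log n))$ on a pool of $n$ independent examples, and avoid it with membership queries. This is the closest earlier work, and Theorem 3(c) extends its counting argument. Sharma (2026) studies when an unlimited supply of independent examples can replace membership queries. Our pool is dependent and has polynomial size.

**Functions of halfspaces.** Fitting a facet through points found by bisection goes back to Baum (1991); see also Kwek and Pitt (1998). Both use membership queries. With independent Gaussian examples, the known algorithms for intersections are superpolynomial in $h$ (Klivans, O'Donnell and Servedio, 2008; Vempala, 2010). Diakonikolas et al. (2023) learn intersections agnostically with membership queries, in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(\log h/\varepsilon)}$. Bshouty et al. (2005) used correlated examples in place of queries to learn DNF formulas.

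**Active learning on graphs.** FeatProp and Coreset (Sener and Savarese, 2018) spread their labels out. The $S^2$ algorithm (Dasarathy, Nowak and Zhu, 2015) bisects paths between oppositely labeled nodes, at a cost that grows with the cut. GALAXY (Zhang, Katz-Samuels and Nowak, 2022) applies bisection to rare classes. We borrow this step. The new point is that, after propagation, $O(d)$ bisections in one small patch determine a whole facet.

## 3 Preliminaries

We are given a graph $G$ on $n$ nodes and features $X\in\mathbb R^{n\times d}$ with independent $N(0,1)$ entries, where $d\ge2$. A learner sees $G$ and $X$ and queries at most $b$ labels. It is *one-shot* if it chooses all its queries before seeing any answer.

We write $\nu$ for the standard Gaussian measure on $\mathbb R^d$. Constants $c,C>0$ may depend on the fixed parameters $K$, $D$ and $c_0$ below. Running times count real arithmetic operations.

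### 3.1 Graph Neural Network Framework

Let $S$ be the symmetrically normalized adjacency matrix with self-loops, and let $K\ge1$ be the depth. Let $a_v$ be row $v$ of $S^K$, scaled to unit length. The propagated feature and the label of $v$ are

$$z_v=X^\top a_v,\qquad y_v=F(z_v),$$

where $F:\mathbb R^d\to\{0,1\}$ is fixed and unknown. When $F$ is a halfspace, this is the simplified graph convolution of F. Wu et al. (2019), with normalized rows. Each $z_v$ has law $\nu$. The *error* of a classifier $\hat F$ is $\nu(\hat F\ne F)$, its probability of misclassifying a fresh node.

Two nodes *overlap* if $\langle a_u,a_v\rangle\ne0$, that is, if their receptive fields meet. Sets of nodes with no overlap between them have independent features, and we call them *independent*.

A *geometric graph* of dimension $D$ and width $r$ has nodes $x_1,\dots,x_n$ in the unit torus $(\mathbb R/\mathbb Z)^D$. Two nodes are joined when their $\ell_\infty$ distance is at most $r/2$. Its *discrepancy* is the largest difference between the volume of an axis-parallel box and the fraction of nodes in it.

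## 4 Active Learning Strategy & Theoretical Analysis

### 4.1 Node Selection via Feature Propagation and Bisection

**Distance function.** We use $\operatorname{dist}(u,v)=\|a_u-a_v\|$. Since $\mathbb E\|z_u-z_v\|^2=d\operatorname{dist}(u,v)^2$, this is the population version of the FeatProp distance. FeatProp uses it to keep labeled nodes apart, whereas we use it to group them.

**Combs.** An $(m,\theta,\alpha)$-*comb* of length $\ell$ is an array of nodes $v_{ij}$, with $1\le i\le m$ and $0\le j\le\ell$. The sequence $v_{i0},\dots,v_{i\ell}$ is its $i$-th *tooth*, and $v_{10},v_{1\ell}$ are its *probes*. We require:

- **(C1)** $\operatorname{dist}(v_{10},v_{1\ell})\ge\theta$, and $\operatorname{dist}(v_{10},v_{1j})\le2\theta$ for all $j$.
- **(C2)** $\operatorname{dist}(v_{1j},v_{ij})\le\alpha$ for all $i,j$.
- **(C3)** For some $\kappa\in(0,1]$, consecutive nodes of a tooth are within distance $\alpha\kappa$, and any $m$ rows $a_v$, one from each tooth, have Gram matrix at least $\kappa^2I$.

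A graph is *$Q$-rich* if, for all $m\le Q$ and $1/Q\le\alpha\le\theta\le1/2$, it contains $Q$ independent $(m,\theta,\alpha)$-combs of length at most $(m/\alpha)^{c_0}$.

**Proposition 1.** *Fix $K\ge1$ and $D\ge2$. There are constants $c_0,C$ such that every geometric graph of dimension $D$, width $r\le1/(10KQ)$ and discrepancy at most $r^C$ is $Q$-rich. Its combs can be computed from the coordinates in polynomial time.*

Independent uniform points have discrepancy $O(\sqrt{\log n/n})$ with high probability. So random geometric graphs with $\mathrm{poly}(Q)$ nodes qualify.

> **Algorithm 1: Active learning by boundary fitting**
>
> **Input:** $M$ independent combs. Start with an empty list $\mathcal H$. For each comb:
>
> 1. Query the probes. Skip the comb if their labels agree or some function in $\mathcal H$ has opposite signs on them.
> 2. On each tooth, query both ends and bisect to find consecutive nodes with different labels. Let $u_i$ be the first of the two. If the ends agree, let $u_i=v_{i0}$.
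> 3. Let $\bar z$ be the mean of the $z_{u_i}$, and let the unit vector $\hat w$ minimize $\sum_i\langle\hat w,z_{u_i}-\bar z\rangle^2$.
> 4. Add $\hat f(x)=\langle\hat w,x-\bar z\rangle$ to $\mathcal H$, signed to be larger at the probe labeled 1.
>
> **Output:** $\mathcal H$ and the intersection of the halfspaces $\{\hat f\ge0\}$.

We call steps 2–4 a *fit*. A fit costs $O(m\log(2\ell))$ labels.

### 4.2 Theoretical Analysis of Label Complexity

**Theorem 1.** *Let $F$ be a halfspace of mass $p\le1/2$, let $\varepsilon\le1/2$, and let $G$ be $(d/\varepsilon p)^C$-rich. With probability at least $0.9$, Algorithm 1 reaches error $\varepsilon p$ in polynomial time using*

$$O\!\left(\frac1p+d\log\frac d\varepsilon\right)\ \text{labels}.$$

The first term pays for finding one positive node. The second is the membership-query rate when $\varepsilon\le1/d$. Neither grows with the graph.

For several hyperplanes, write $f_j(x)=\langle w_j,x\rangle-t_j$ with $\|w_j\|=1$. They are *$\gamma$-separated*, for $\gamma\le1$, if $\|w_i\pm w_j\|+|t_i\pm t_j|\ge\gamma$ for both signs and all $i\ne j$.

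**Theorem 2.** *Let $\varepsilon\le1/2$. Let $F$ be either any Boolean function of $h$ halfspaces that are $\gamma$-separated, or any intersection of $h$ halfspaces, in which case set $\gamma=\varepsilon$. Let $G$ be $(dh/\varepsilon\gamma)^C$-rich. With probability at least $0.9$, a polynomial-time learner uses*

$$O\!\left(hd\log\frac{dh}{\varepsilon\gamma}\right)+\tilde O\!\left(\frac{h^4}{\varepsilon^2\gamma}\right)\ \text{labels}$$

*and returns at most $h$ hyperplanes whose signs determine $F$ up to error $\varepsilon$. If $F$ is an intersection or a parity, it also returns a classifier with error at most $\varepsilon$.*

Here $\tilde O$ hides powers of the displayed logarithm. For other Boolean functions, we do not claim that the rule combining the signs can be found efficiently.

The graph is essential to the running time. The following is a direct consequence of Bruna et al. (2021), by the argument of Song, Zadik and Bruna (2021).

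**Proposition 2.** *Suppose a polynomial-time learner, given all labels of an edgeless graph of polynomial size, learns parities of $4d+1$ halfspaces that are $1/(2\sqrt d)$-separated, to error $0.1$ with probability $2/3$. Then worst-case lattice problems can be approximated within polynomial factors in quantum polynomial time.*

### 4.3 Why not K-Medoids or Uncertainty Alone

**Theorem 3.** *Let $G$ be any graph, $p\le1/2$, $\varepsilon\le1/4$, $\Lambda=\log(nd/p)$ and $d\ge C\Lambda^3$. Suppose a learner with budget $b$ and unlimited computation reaches error $\varepsilon p$ with probability $2/3$ for every halfspace of mass $p$.*

*(a) Always, $b\ge c\,(1/p+d\log(1/\varepsilon))$.*

*(b) If the learner is one-shot, then $b\ge cd/(p\log(1/p))$.*

*(c) If every node overlaps at most $N$ nodes, itself included, then $b\ge cd/(pN^7\Lambda^3)$.*

*(d) Let $G$ be a ring in which each node is joined to the $R$ nearest on each side, with $K\ge2$ and $n\ge2K(2R+1)$. If the queries depend only on the graph and earlier labels, then $b\ge cd/(p\Lambda^2)$.*

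In this range of parameters, part (a) shows that Theorem 1 is optimal up to a constant when $\varepsilon\le1/d$. Part (b) applies to FeatProp. For $p=1/d$ and constant $\varepsilon$, it needs order $d^2/\log d$ labels on the same graphs where Algorithm 1 uses $O(d\log d)$.

Part (c) covers every adaptive rule, so a polynomial saving over $d/p$ requires polynomially large overlap. Part (d) shows that one dimension is not enough for rules that choose queries from the graph and labels alone. Algorithm 1 is such a rule when stopped after its first fit, which suffices for Theorem 1.

## 5 Conclusion

Feature propagation and label-guided queries together turn the cost of learning a rare linear class from a product into a sum. Propagation also makes some cryptographically hard classifiers efficiently learnable. The results assume Gaussian features, noiseless labels and a classifier applied after propagation, and the geometric graphs have large polynomial degree. The smallest sufficient degree remains open, as do noisy labels and networks with nonlinearities between propagation steps.

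## Broader Impact Statement

These methods may reduce the cost of annotating rare classes. They also show that restricting queries to existing nodes need not protect a deployed classifier from extraction.

## A Proof of Proposition 1

Let $\chi$ be the indicator of $[-r/2,r/2]^D$. Let $\psi_x$ be the translate by $x$ of the convolution power $\chi^{*K}$, normalized in $L^2$. We build a comb for the vectors $\psi_x$ and transfer it to the graph.

**Small steps.** In one dimension let $b_r=\mathbf 1_{[0,r]}^{*K}$. Its integral is $r^K$, its maximum is at most $r^{K-1}$, and its support has length $Kr$. Hence

$$r^{K-1/2}/\sqrt K\le\|b_r\|_2\le r^{K-1/2}.$$

Young's inequality gives $\|b_r-b_r(\cdot-y)\|_2\le\sqrt{2|y|}\,r^{K-1}$. Since $\psi_x$ is a tensor product of normalized translates of $b_r$, moving $x$ by $y$ along an axis moves $\psi_x$ by at most $\sqrt{2K|y|/r}$.

**Linear independence.** Write $\nabla_qg=g-g(\cdot-q)$. From $\nabla_q\mathbf 1_{[0,r]}=\nabla_r\mathbf 1_{[0,q]}$ we get $\nabla_q^Kb_r=\nabla_r^Kb_q$.

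Suppose $mKq\le r$, and let $g=\sum_{i=0}^{m-1}c_ib_r(\cdot-iKq)$. On $[0,r]$ we have $\nabla_q^Kg=\sum_ic_ib_q(\cdot-iKq)$, and these terms have disjoint supports inside $[0,r]$. Thus $2^K\|g\|_2\ge\|c\|\|b_q\|_2$, which gives

$$\frac{\|g\|_2}{\|b_r\|_2}\ge2\kappa\|c\|,\qquad\kappa:=\frac{(q/r)^{K-1/2}}{2^{K+1}\sqrt K}.$$

Now take points $x^{(i)}$ with first coordinates $iKq$ and arbitrary other coordinates. Apply this inequality for each value of the other $D-1$ variables, square and integrate. We obtain $\|\sum_ic_i\psi_{x^{(i)}}\|_2\ge2\kappa\|c\|$.

Set $q=\alpha^2r/(8K^2m)$ and $y=(\alpha\kappa)^2r/(8K)$. Use the positions $(iKq,jy,0,\dots,0)$ for $0\le i<m$ and $0\le j\le\lceil Kr/y\rceil$. Corresponding points of the teeth are within distance $\alpha/2$, and consecutive points are within $\alpha\kappa/2$. The ends of a tooth are orthogonal, and its length is at most $(m/\alpha)^{c_0}$.

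**Transfer.** Let $\delta$ be the discrepancy and $\tilde A_{uv}=\chi(x_u-x_v)$. For $j<2K$, the function $x\mapsto\chi^{*j}(x_u-x)\chi(x-x_v)$ is a product of log-concave, $[0,1]$-valued functions of single coordinates. It is therefore an average of indicators of boxes, and its mean over the nodes is within $\delta$ of its integral. By induction,

$$\left|n^{1-j}(\tilde A^j)_{uv}-\chi^{*j}(x_u-x_v)\right|\le(j-1)\delta\qquad(j\le2K).$$

The row sums of $\tilde A$ are $n(r^D\pm\delta)$, and $\chi^{*2K}(0)\ge(r^{2K-1}/K)^D$. Hence

$$\langle a_u,a_v\rangle=\langle\psi_{x_u},\psi_{x_v}\rangle+O(\delta r^{-2KD}).$$

Replace each position by a node within $2\delta^{1/D}$ of it, which exists by the definition of $\delta$. If $\delta\le r^C$ with $C$ large, every inner product changes by at most $(\alpha\kappa)^2/(10m)$. Conditions (C2) and (C3) follow. For (C1), cut all teeth at the first $j$ with $\operatorname{dist}(v_{10},v_{1j})\ge\theta$.

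Finally, nodes overlap only within $\ell_\infty$ distance $Kr$. So $Q$ copies of the construction, spaced $1/Q\ge10Kr$ apart along the first axis, are independent. ∎

## B Proof of Theorem 1

We use the standard facts F1–F5 of Appendix F. For $\tau\ge1$, set

$$B=\{x:\|x\|\le\sqrt d+\tau\},\qquad\mu=13\tau\alpha(\sqrt d+\tau).$$

Call a comb *regular* for a unit vector $w$ if its features lie in $B$ and $|\langle w,z_u-z_v\rangle|\le\tau\operatorname{dist}(u,v)$ for all its nodes $u,v$. By F1, this fails with probability at most

$$2m^2(\ell+1)^2e^{-\tau^2/2}.\tag{1}$$

**Lemma 1.** *Fix $f(x)=\langle w,x\rangle-t$ with $\|w\|=1$, and a comb with $m\ge16d$. Outside an event of conditional probability at most $e^{-m/50}$ given $Xw$, the following holds. Suppose the comb is regular for $w$, its labels are $\mathbf 1[f\ge0]$, and its probes have different labels and satisfy $|f|>\mu$. Then the fit satisfies $|\hat f-f|\le\mu$ on $B$.*

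*Proof.* Let $u_i$ be the nodes that step 2 selects when given the labels $\mathbf 1[f\ge0]$. They are functions of $Xw$, which is independent of $X(I-ww^\top)$.

Let $Z$ have rows $z_{u_i}$. Let $\Pi\in\mathbb R^{(m-1)\times m}$ have orthonormal rows orthogonal to the all-ones vector. Given $Xw$, the restriction of $\Pi Z$ to $w^\perp$ has $d-1$ independent, identically distributed, centered Gaussian columns. Their covariance is at least $\kappa^2I$ by (C3). By F3, except with probability $e^{-m/50}$,

$$\|\Pi Zx\|\ge\tfrac12\kappa\sqrt m\,\|x\|\qquad\text{for all }x\perp w.\tag{2}$$

Now assume the hypotheses. By (C2) and $\mu>\tau\alpha$, the ends of every tooth have different labels. Hence $|f(z_{u_i})|\le\tau\alpha\kappa$ for all $i$, and

$$\|\Pi Z\hat w\|\le\|\Pi Zw\|\le\sqrt m\,\tau\alpha\kappa.$$

By (2) and the triangle inequality, the component of $\hat w$ orthogonal to $w$ has norm at most $4\tau\alpha$. Choosing the sign with $\langle\hat w,w\rangle\ge0$ gives $\|\hat w-w\|\le6\tau\alpha$. For $x\in B$,

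$$|\hat f(x)-f(x)|=|\langle\hat w-w,x-\bar z\rangle-f(\bar z)|\le\mu.$$

This $\hat f$ has the sign of $f$ at both probes, so it is the one chosen in step 4. ∎

*Proof of Theorem 1.* Take

$$\theta=\tfrac12,\quad m=16d+300,\quad M=\lceil16/p\rceil,\quad\tau=C_1\sqrt{\log(d/\varepsilon p)},$$

and choose $\alpha$ so that $\mu=c_1\varepsilon/\tau$. For small $c_1$, F1 gives $\nu(|f|\le\mu)\le\varepsilon p/10^4$. So all $2M$ probes satisfy $|f|>\mu$ with probability at least $0.99$.

For large $C_1$, (1) shows that all combs are regular with probability at least $0.99$. Also $\nu(B^c)\le\varepsilon p/2$.

By F2, the probes of a comb disagree with probability at least $p/\pi$. So some comb has disagreeing probes, except with probability $e^{-5}$. The first such comb is determined by $Xw$. Lemma 1 therefore applies to it, except with probability $e^{-6}$.

The resulting $\hat f$ separates every later pair of disagreeing probes, so no second fit occurs. Its error is at most $\nu(|f|\le\mu)+\nu(B^c)\le\varepsilon p$. The number of labels is

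$$2M+O(m\log(m/\alpha))=O\big(1/p+d\log(d/\varepsilon)+d\log\log(4/p)\big).$$

The last term is $O(d\log d)$ if $\log(4/p)\le d$, and $O(1/p)$ otherwise. ∎

## C Proof of Theorem 2

The next lemma is a form of the conductance argument used in convex sampling (see Cousins and Vempala, 2014).

**Lemma 2.** *Let $U$ be convex and $P$ measurable. Let $z,z'$ be standard Gaussian vectors with correlation $\cos\phi$, where $0<\phi\le1$. Put $\beta=\Pr[z\in U,z'\notin U]$ and $\Psi=\Pr[z\in U\cap P,\ z'\in U\setminus P]$. Then*

$$\Psi\ge c\phi\big(\min\{\nu(U\cap P),\nu(U\setminus P)\}-10\beta\big).$$

*Proof.* Let $\pi_x$ be the law of $z'$ given $z=x$. The set $U'=\{x\in U:\pi_x(U)\ge0.9\}$ is convex, because $\pi_x(U)$ is log-concave in $x$. Markov's inequality gives $\nu(U\setminus U')\le10\beta$. Put

$$S_1=\{x\in U'\cap P:\pi_x(U\setminus P)\le0.1\},\qquad S_2=\{x\in U'\setminus P:\pi_x(U\cap P)\le0.1\}.$$

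By Markov's inequality and symmetry, the rest of $U'$ has measure at most $20\Psi$.

For $x\in S_1$ and $x'\in S_2$, the laws $\pi_x,\pi_{x'}$ differ by at least $0.7$ on $U\cap P$. Their total variation distance is at most $\|x-x'\|/(\sqrt{2\pi}\tan\phi)$, so $\|x-x'\|\ge\phi$. Applying F4 in $U'$ gives

$$20\Psi\ge c\phi\big(\min\{\nu(U\cap P),\nu(U\setminus P)\}-10\beta-20\Psi\big).$$

Rearranging proves the lemma. ∎

*Proof of Theorem 2.* Let $P=\{F=1\}$. Run Algorithm 1 with

$$\tau=C_1\sqrt{\log\tfrac{dh}{\varepsilon\gamma}},\quad m=16d+\lceil25\tau^2\rceil,\quad\theta=\frac{c_1\varepsilon\gamma}{h^3\tau^4},\quad M=\Big\lceil\frac{C_2h\tau^2}{\theta\varepsilon}\Big\rceil,$$

and with $\alpha$ such that $\mu=1/(1000Mh)$. We choose $C_2$ large, then $c_1$ small, then $C_1$ large.

For an intersection, first query one probe per comb, and return the constant 0 if fewer than $3\varepsilon M/4$ are positive. With probability $0.99$, this happens when $\nu(P)<\varepsilon/2$ and does not happen when $\nu(P)>\varepsilon$. So for intersections we may assume $\nu(P)\ge\varepsilon/2$.

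By (1) and union bounds, the following hold together with probability at least $0.99$:

- Every comb is regular for each $w_j$ and each nonzero $w_i-w_j$, normalized.
- Every probe satisfies $|f_j|>\mu$ for every $j$.
- The exceptional event of Lemma 1 occurs for no comb and no $\pm f_j$.

**Each comb sees at most one hyperplane.** Let $x=z_{v_{10}}$ and $s=3\theta\tau$. On a regular comb, $f_j$ stays within $s$ of $f_j(x)$, and $f_i-f_j$ stays within $s\|w_i-w_j\|$ of its value at $x$. Note that $(f_i+f_j)(x)$ and $(f_i-f_j)(x)$ are independent Gaussians whose variances sum to 4.

In the separated case, if $f_i$ and $f_j$ both change sign on the comb, then $|(f_i\pm f_j)(x)|\le2s$ for both signs. By F1 this has probability at most $Cs^2/\gamma$.

For an intersection, the label is $\mathbf 1[\min_jf_j\ge0]$. Suppose it is not constant on the comb, and let $j$ attain the minimum at $x$. Then $|f_j(x)|\le s$. If $j$ does not attain the minimum throughout the comb, some $i$ with $w_i\ne w_j$ satisfies

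$$0\le(f_i-f_j)(x)\le s\|w_i-w_j\|,\qquad|(f_i+f_j)(x)|\le4s.\tag{3}$$

We claim $\|w_i+w_j\|+|t_i+t_j|\ge\varepsilon/2$. This is clear if $\|w_i+w_j\|\ge1$. Otherwise $f_i-f_j$ has variance at least 3. Since $P\subseteq\{|f_i-f_j|\le f_i+f_j\}$, we get $\varepsilon/2\le\nu(P)\le\mathbb E|f_i+f_j|$, which proves the claim. By F1, (3) has probability at most $Cs^2/\varepsilon$.

In both cases the total failure probability is at most $CMh^2s^2/\gamma\le0.01$. Outside it, the labels on every comb are constant or equal to $\mathbf 1[\pm f_j\ge0]$ for one $j$, with the plus sign for intersections.

By Lemma 1, each fit then approximates one $\pm f_j$ within $\mu$ on $B$. The fitted function separates exactly the same pairs of probes as $f_j$, so no index is fitted twice. There are at most $h$ fits, which gives the label bound.

**The fitted hyperplanes suffice.** Let

$$e(\mathcal H)=\sum_U\min\{\nu(U\cap P),\nu(U\setminus P)\},$$

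where $U$ ranges over the cells cut out by $\mathcal H$. This is the least error of a function of the fitted signs, and it never increases.

Suppose $|\mathcal H|\le h$ and $e(\mathcal H)\ge\varepsilon/4$. The next comb is independent of $\mathcal H$, and the rows of its probes form an angle in $[\theta,\pi\theta]$. By F2, the probes lie in different cells with probability at most $h\theta$. Summing Lemma 2 over the cells, the comb triggers a fit with probability at least $c\theta\varepsilon$.

A binomial variable with parameters $M$ and $c\theta\varepsilon$ exceeds $h$ with probability at least $0.99$. Since only $h$ fits can occur, we end with $e(\mathcal H)<\varepsilon/4$, except with probability $0.01$.

**Intersections.** The output $U$ is one of the cells, and $\nu(P\setminus U)\le h\mu+\nu(B^c)\le\varepsilon/4$. Hence $\nu(U\cap P)\ge\varepsilon/4$. The bound on $e(\mathcal H)$ then forces $\nu(U\setminus P)<\varepsilon/4$.

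**Parities.** By F2 and the choice of $M$, with probability $0.99$ every hyperplane whose smaller side has mass at least $\varepsilon/(200h)$ separates some pair of probes. It is the only hyperplane to do so on that comb, so it is fitted then or earlier.

Thus, outside a set of measure $\varepsilon/200+h\mu+\nu(B^c)\le\varepsilon/100$, the function $F$ is the parity of the fitted halfspaces plus a constant. The label of one more independent node reveals that constant with probability $0.99$. ∎

## D Proof of Theorem 3

Let $F=\mathbf 1[\langle w,\cdot\rangle\ge t]$, where $w$ is uniform on the sphere and $t\ge0$ gives mass $p$. Fix the learner's coins, and assume $b\le n$. The *transcript* is its sequence of answers.

By F2, the directions $w$ for which a given classifier has error at most $\varepsilon p$ lie within angle $\pi\varepsilon$ of each other. By F5, their measure is at most $\sin(\pi\varepsilon)^{d-1}\le\varepsilon^{d/8}\le e^{-d/8}$. This has the following consequence.

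> **(∗)** The learner cannot succeed with probability $2/3$ if, with probability $0.89$, its transcript lies in a set of at most $e^{d/16}$ strings that does not depend on $w$.

The next lemma limits what the learner gains from seeing the features.

**Lemma 3.** *Let $\eta\le1/10$ and $1\le q\le c\eta^2d/\log(2n)$. With probability $0.99$ over $X$, the following holds for every procedure that adaptively inspects at most $q$ entries of a vector. Its acceptance probability on $(\langle w,z_v\rangle)_v$ is at most $e^{4\eta q}$ times that on $((1+2\eta)\langle a_v,\xi\rangle)_v$, where $\xi\sim N(0,I_n)$.*

*Proof.* For a set of at most $q$ nodes, let the $k\le q$ columns of $O$ be an orthonormal basis for the span of their rows $a_v$. By F3 and a union bound over at most $(n+1)^q$ sets, with probability $0.99$ all singular values of every $O^\top X$ lie in $(1\pm\eta)\sqrt d$.

For such $X$, F5 bounds the density of $O^\top Xw$ at $x$ by

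$$\frac{(2\pi)^{-k/2}}{(1-\eta)^k}\exp\left(-\frac{(d-k-2)\|x\|^2}{2d(1+\eta)^2}\right).$$

Since $k+2\le\eta d$, this is at most $e^{4\eta q}$ times the density of $N(0,(1+2\eta)^2I_k)$.

The event that the procedure inspects a given sequence of nodes and accepts depends only on the values at those nodes. Summing over sequences proves the lemma. ∎

If $\eta\le1/(10(1+t^2))$, then F1 shows that an entry of the comparison vector exceeds $t$ with probability at most $2p$. Taking $q=1$, we find that for 99% of the matrices $X$, every node is positive with probability at most $3p$ over $w$.

**Part (a).** There are at most $2^b$ transcripts, so $2^b\varepsilon^{d/8}\ge2/3$. Next, given $X$, the nodes queried along the all-zero transcript are fixed. If $b\le1/(30p)$, they are all negative with probability $0.9$, and (∗) applies.

**Part (b).** By (a) we may assume $p\le1/30$. By Markov's inequality, at most $k=30bp$ answers are positive with probability $0.9$. There are at most $(eb/k)^k$ such transcripts, so (∗) gives $bp\log(1/p)\ge cd$.

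**Part (c).** Set $k=\lfloor c_2d/(N^3\Lambda^3)\rfloor$ for a small constant $c_2$. If $k=0$, or if $N^4p$ exceeds a small constant, the claim follows from (a). Otherwise fix an $X$ satisfying Lemma 3 with $q=Nk$ and $\eta=1/(10N(1+t^2))$.

Measure distances in the graph that joins overlapping nodes. Form *clusters* of positive nodes by linking those within distance 2. When the learner first queries a node $u$ of a cluster, choose a maximal pairwise non-overlapping subset $T\ni u$ of that cluster. Three properties follow:

- The closed neighborhood of $T$ contains the cluster.
- $T$ is connected by steps of length at most 4.
- No node of another cluster overlaps the closed neighborhood of $T$.

Suppose these sets reach total size $k$. Truncate the last one, keeping it connected and keeping $u$, so that the total is exactly $k$. Record a *code* consisting of the times of these first queries, the sizes of the sets, and the index of each set among the connected sets of its size containing $u$. By F5, the number of codes is at most

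$$\sum_j\binom bj\binom{k-1}{j-1}(eN^4)^k=\binom{b+k-1}{k}(eN^4)^k.$$

Given a code, replay the learner as follows. At a recorded time, decode $T$, inspect the values on its closed neighborhood, and answer 1. At other times, answer 1 exactly at nodes already inspected and found positive. Accept if every decoded $T$ is positive, is pairwise non-overlapping, and overlaps no node inspected before it.

The true code is accepted, and each replay inspects at most $Nk$ values. For the comparison vector, the values on a decoded $T$ that passes the overlap checks are independent of each other and of all earlier inspections. So a replay accepts it with probability at most $(2p)^k$.

By Lemma 3, the total size reaches $k$ with probability at most

$$\big(CN^4p(1+b/k)\big)^k.$$

This is below $0.1$ if $b\le ck/(N^4p)$. When the total stays below $k$, the transcript has at most $Nk$ positive answers. There are at most $(2n)^{Nk}\le e^{d/16}$ such transcripts, and (∗) applies.

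**Part (d).** Let $W=2R+1$. Each row of $S^K$ is proportional to a translate of the $K$-fold convolution of $W$ consecutive ones. This sequence has norm at least $W^{K-1/2}/\sqrt K$. For $K\ge2$, its first difference has norm at most $2W^{K-3/2}$. So consecutive nodes are within distance $2\sqrt K/W$.

Cut the ring into arcs of between $W$ and $2W$ nodes. In each arc, *mark* the first node if it is positive, and every later node whose label differs from its predecessor's. By F1 and F2, an arc has at most $C(1+t)p$ marks in expectation.

Call an arc *touched* if a node overlapping it is queried. Before that query, the learner has only seen labels that are jointly independent of the arc. So being touched is independent of the arc's marks.

Each query touches $O(K)$ arcs. With probability $0.9$, the touched arcs therefore contain at most $k=Cb(1+t)p$ marks. These marks determine the transcript, so (∗) gives $k\log(n+1)\ge d/16$. ∎

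## E Proof of Proposition 2

Bruna et al. (2021) prove the following for any inverse-polynomial noise level $\beta$. Let $x\sim\nu$, let $w$ be a hidden random unit vector, and let

$$\zeta=\sqrt d\,\langle w,x\rangle+N(0,\beta^2)\pmod 1.$$

An efficient algorithm that distinguishes samples $(x,\zeta)$ from samples with uniform independent $\zeta$ yields the stated quantum algorithms.

Give $x$ the label $\mathbf 1[\zeta<1/2]$. Let $F$ be the parity of the halfspaces $\{\langle w,x\rangle\ge j/(2\sqrt d)\}$ for $|j|\le2d$. The label equals $F(x)$ except with probability $O(\beta)+2e^{-d/2}$.

If the learner uses $n$ nodes, take $\beta=c/n$. All labels are then correct with probability $0.9$, so with constant probability the learner predicts fresh labels well. When $\zeta$ is uniform, no classifier does. Testing on fresh samples distinguishes the two cases. ∎

## F Standard Inequalities

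**F1 (Gaussian estimates).** Let $g\sim N(0,1)$. Then $\Pr[|g|>\tau]\le2e^{-\tau^2/2}$ and $\nu(\|x\|>\sqrt d+\tau)\le e^{-\tau^2/2}$. If $t\ge0$ and $p=\Pr[g\ge t]$, then $t^2\le2\log(1/p)$, and the density of $g$ at $t$ is at most $(1+t)p$. Also $\Pr[|\sigma g-u|\le s]\le Cs/(\sigma+|u|)$.

**F2 (Sheppard's formula).** Two standard Gaussians with correlation $\cos\phi$ lie on opposite sides of $t$ with probability

$$\Delta(\phi)=\frac1\pi\int_0^\phi e^{-t^2/(1+\cos u)}\,du.$$

This function is concave, and $\Delta(\pi)=2p$, where $p$ is the mass of the smaller side. Hence $2p\phi/\pi\le\Delta(\phi)\le\phi e^{-t^2/2}/\pi$.

**F3 (Davidson and Szarek, 2001).** For a standard Gaussian $a\times k$ matrix with $a\ge k$, each of the events $\sigma_{\min}<\sqrt a-\sqrt k-u$ and $\sigma_{\max}>\sqrt a+\sqrt k+u$ has probability at most $e^{-u^2/2}$.

**F4 (Isoperimetry; Cousins and Vempala, 2014).** If a convex set is partitioned into $S_1,S_2,S_3$, with $S_1$ and $S_2$ at distance at least $\phi\le1$, then $\nu(S_3)\ge c\phi\min\{\nu(S_1),\nu(S_2)\}$.

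**F5 (Spheres and connected sets).** A spherical cap of angular radius $\phi\le\pi/2$ has measure at most $\sin^{d-1}\phi$. For $k\le d-2$, a $k$-dimensional projection of a uniform unit vector has density at most $(d/2\pi)^{k/2}e^{-(d-k-2)\|x\|^2/2}$. In a graph of maximum degree at most $L\ge1$, at most $(eL)^j$ connected sets of size $j$ contain a given node.
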